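\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hm}{H_\infty}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Hiding Every High-Entropy Feature:\\ The Exact Boundary of Disclosure Prevention}
\author{Claude}
\date{Autonomous unpublished manuscript}

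\begin{document}
\maketitle

\begin{abstract}
\noindent Saeidian, Cervia, Oechtering and Skoglund proposed that a mechanism should disclose the low-entropy features of a database and hide its high-entropy features. We determine how far this can be done by a mechanism that learns about an unknown population. For independent or locally dependent entries, we prove that running any differentially private algorithm on a random sample leaves \emph{every} feature of the \emph{whole} database with a fixed fraction of its min-entropy. The fraction does not depend on the number of entries, the alphabet, or the length of the output. With independent entries, sampling rate $q$ and vanishing $\epsilon$, a secret of entropy $h$ keeps at least $(\sqrt h-\sqrt{q(h+b)})_+^2/(1-q)$ nats against an adversary who holds $b$ nats of arbitrary auxiliary information. No mechanism that retains a fraction $q$ of the Fisher information of a high-dimensional model does asymptotically better. This gives a sharp form of the impossibility theorem of Dwork and Naor, with threshold $q=h/(h+b)$. For arbitrarily correlated entries, we characterize the features that such mechanisms can reveal. Finally, we show that hiding high-entropy features and approximate differential privacy permit the same statistical tasks, up to polynomial changes in sample size.
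\end{abstract}

\section{Introduction}
The oldest goal in statistical privacy compares what an adversary knows before and after a release: the release should not help her guess anything sensitive \citep{dalenius}. \citet{dworknaor} proved that no useful mechanism meets this goal against arbitrary auxiliary information. Differential privacy \citep{dmns} makes a different promise. It limits the effect of each entry on the output, and it allows the adversary to learn secrets that depend on many entries or are correlated with them \citep{kifer}.

\citet{source} call this way of dividing information the \emph{in/out dichotomy}, and they propose to replace it with a \emph{local/global dichotomy}. A feature of the database is global if it has small min-entropy under the true data distribution. Such a feature describes the population, and disclosing it is the purpose of the release. A feature with large min-entropy is local and should stay hidden. They show that if the \emph{pointwise maximal leakage} (PML) of a mechanism is at most $\epsilon$, then no feature loses more than $\epsilon$ nats of min-entropy.

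This establishes the privacy half of their proposal. It leaves open whether the utility half can hold at the same time. The designer of a mechanism does not know the true distribution, so the guarantee must hold under many priors at once. In that case $\epsilon$ is at least the amount of information learned about the population (Proposition~\ref{prop:pml}), which can exceed the entropy of a whole entry. The known whole-database guarantees of differential privacy are also additive. On $n$ entries they allow a loss of order $\epsilon n$ nats \citep{alvim,barthe}, or $\epsilon^2n$ nats if the entries are independent \citep{dfhprr,rogers}. A constant loss can be obtained with high probability, but in general this requires quadratically more entries \citep{bun}. Can a mechanism hide all high-entropy features and still learn at the usual statistical rate? If so, how much auxiliary information does it take before the attack of Dwork and Naor succeeds?

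\subsection{Overview and Contributions}
We answer both questions by bounding the \emph{fraction} of entropy that a feature loses. A bound of this kind needs no threshold between local and global features. It asks almost nothing for a feature of tiny entropy, and it makes a feature of large entropy exponentially hard to guess. Two standard tools, random sampling and differential privacy, give such a bound when they are combined, although neither gives it alone. The resulting trade-off is described by the function
\begin{equation}\label{eq:Phi}
\Phi_\tau(h,b)=\frac{\bigl(\sqrt h-\sqrt{\tau(h+b)}\,\bigr)_+^2}{1-\tau},\qquad 0<\tau<1,\quad h,b\ge0 .
\end{equation}
Here $h$ is the entropy of the secret, $b$ is the length of the auxiliary information, and $\tau$ measures utility. We obtain the following results.
\begin{itemize}
\item For every prior, we bound the entropy left in every feature after a differentially private algorithm is run on a sample of rate $q$ (Theorem~\ref{thm:main}). For independent entries the bound is $\Phi_\tau(h,b)$, where $\tau\to q$ as $\epsilon\to0$ (Corollary~\ref{cor:indep}).
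\item We prove a converse for all priors and all mechanisms. If the output explains a fraction $q$ of the variance of many uncorrelated statistics, then for each $\tau<q$ some secret keeps at most $\Phi_\tau(h,b)+O(1)$ nats (Theorem~\ref{thm:converse}). A sampled Laplace mechanism attains this trade-off (Section~\ref{ssec:laplace}).
\item With no assumption on the prior, we show that the features that sampled private algorithms can reveal are those that \emph{most} random samples narrow down to a short list (Theorem~\ref{thm:assoc}).
\item Every task that is solvable under differential privacy is solvable under the local/global dichotomy with a constant factor more entries. Conversely, a mechanism that hides high-entropy features yields an approximately differentially private one at polynomial cost (Theorem~\ref{thm:tasks}).
\end{itemize}
The main tool is a reverse hypercontractive inequality for random sampling (Lemma~\ref{lem:key}). It is false for general functions, but it holds for the output probabilities of a private algorithm, and it does not involve the prior.

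\section{Preliminaries}
\subsection{Notation and Terminology}
A database $X=(D_1,\dots,D_n)$ has entries in a finite set $\cD$. Its true distribution $P_X$ is called the \emph{prior} and need not have full support. A \emph{mechanism} is a kernel $P_{Y\mid X}$ with output $Y\in\cY$. As in \citet{source}, a \emph{feature} or \emph{attribute} of $X$ is a random variable $U$ on a finite set $\cU$ for which $U-X-Y$ is a Markov chain. The adversary knows the prior and all kernels. She may also observe \emph{auxiliary information}, which here means a random variable $V$ on a finite set $\cV$ for which $(U,V)-X-Y$ is a Markov chain.

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $a_+=\max\{a,0\}$. We write $\KL$ for relative entropy and $\TV$ for total variation distance. Shannon entropy and mutual information under a distribution $Q$ are denoted by $H_Q$ and $I_Q$.

\subsection{Min-entropy and Pointwise Maximal Leakage}
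\begin{defi}[Min-entropy]
We set $\Hm(U)=-\log\max_u\PP(U=u)$ and $\Hm(U\mid V)=-\log\max_f\PP(f(V)=U)$, and we define $\Hm(U\mid Y)$ and $\Hm(U\mid V,Y)$ in the same way. For $h,b\ge0$, we call $(U,V)$ an \emph{$(h,b)$-pair} if $\Hm(U\mid V)\ge h$ and $\log|\cV|\le b$.
\end{defi}
Unless qualified, ``entropy'' means min-entropy. No adversary, whatever she believes about $X$, guesses $U$ with probability above $e^{-\Hm(U\mid V,Y)}$. By Markov's inequality, the entropy of the realized posterior falls below $\Hm(U\mid V,Y)-s$ with probability at most $e^{-s}$.

\begin{defi}[{$(\epsilon,\cP)$-PML \citep{source}}]
Let $\cP$ be a set of priors with full support. A mechanism satisfies $(\epsilon,\cP)$-PML if $P_{Y\mid X=x}(B)\le e^\epsilon P_Y(B)$ for every $P_X\in\cP$, every $x$ and every event $B$.
\end{defi}

\subsection{Differential Privacy and Sampling}
A \emph{rate-$t$ sample} is a random set $S\subseteq[n]$ that contains each index independently with probability $t$. It is independent of the database and its attributes. The \emph{partial database} $x_S$ is obtained from $x$ by replacing the entries outside $S$ with a blank. Two databases are neighbors if they differ in one entry. Two partial databases are neighbors if one is obtained from the other by blanking one entry.

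\begin{defi}[Sampled mechanism]
Let $\epsilon>0$, $\delta\ge0$ and $0<q<1$. A randomized algorithm $M$ is $(\epsilon,\delta)$-differentially private if $\PP(M(z)\in B)\le e^\epsilon\PP(M(z')\in B)+\delta$ for all neighbors $z,z'$ and events $B$. A \emph{$(q,\epsilon,\delta)$-sampled mechanism} draws a rate-$q$ sample $R$ and releases $Y=M(X_R)$, where $M$ is $(\epsilon,\delta)$-differentially private on partial databases.
\end{defi}
The algorithm $M$ may be a whole adaptive sequence of private analyses. A private survey of a finite population $X$, with respondents selected independently, is already a sampled mechanism.

\subsection{Contraction Coefficient}
The prior enters our main bound through a single quantity.
\begin{defi}[Contraction coefficient]
Let $Z=X_S$ for a rate-$t$ sample $S$. We denote by $\eta(t)\in[0,1]$ the smallest number such that $\KL(Q_Z\Vert P_Z)\le\eta(t)\,\KL(Q_X\Vert P_X)$ for all $Q_X\ll P_X$.
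\end{defi}
Call a prior \emph{$C$-local}, for an integer $C\ge1$, if the entries are functions of independent finite sources $\xi_1,\dots,\xi_m$ and each source affects at most $C$ entries. Independent entries are $1$-local. Independent households of size at most $C$, with arbitrary dependence inside each household, are $C$-local. The groups that share a source may also overlap. For every $C$-local prior,
\begin{equation}\label{eq:shearer}
\eta(t)\le Ct .
\end{equation}
This is a form of Shearer's inequality \citep[cf.][]{readk}, and we recall the proof in Appendix~\ref{app:cor}. For spin systems, the inequality that defines $\eta$ is studied, with samples of fixed size, as uniform block factorization of entropy \citep{clv}.

\section{Possibility of Disclosure Prevention}\label{sec:main}
In this section we determine how much entropy a useful mechanism can leave in every secret. The proofs are in Appendix~\ref{app:main}.

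\subsection{Why Is an Additive Guarantee Not Enough?}
A standard packing argument limits what can be learned under PML.
\begin{prop}\label{prop:pml}
Suppose a mechanism satisfies $(\epsilon,\cP)$-PML, and some function of its output identifies each of $N$ priors in $\cP$ with probability at least $1/2$. Then $\epsilon\ge\log(N/2)$, regardless of $n$.
\end{prop}
\begin{exa}\label{ex:fields}
Let the entries be i.i.d., each with $d\ge3$ independent binary fields whose means are $1/3$ or $2/3$. Under each of these $2^d$ priors, the vector of field-wise majorities has entropy tending to zero as $n\to\infty$. It is therefore a global feature. A mechanism that reliably discloses it needs $\epsilon\ge(d-1)\log2$. This exceeds the entropy $d\log(3/2)$ of an entry, so the bound ``at most $\epsilon$ nats are lost'' is vacuous for every entry.
\end{exa}

\subsection{Hiding Every High-Entropy Feature}
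For $0<q<t<1$ and $\epsilon>0$, define
\begin{equation}\label{eq:lambda}
w=\frac{q(1-t)}{t(1-q)},\qquad \lambda=1-\frac{\log\bigl(1+w(e^\epsilon-1)\bigr)}{\epsilon}.
\end{equation}
Both numbers lie in $(0,1)$, and $\lambda\to1$ as $q/t\to0$. The following is our main result.

\begin{thm}[Disclosure prevention via sampling]\label{thm:main}
Let $P_X$ be any prior, let $Y$ be the output of a $(q,\epsilon,0)$-sampled mechanism, and let $q<t<1$. Then every $(h,b)$-pair satisfies
\[
\Hm(U\mid V,Y)\ \ge\ \lambda\,\bigl(h-\eta(t)(h+b)\bigr).
\]
For a $(q,\epsilon,\delta)$-sampled mechanism and $h\le\log(\epsilon/\delta)$, the same bound holds with $\log8$ subtracted from the right side.
\end{thm}

The secret $U$ may be a single entry, an aggregate, or any randomized function of all the entries. It may be chosen with knowledge of the mechanism, while the mechanism needs no knowledge of the prior. Whenever $\eta(t)<1$, every feature keeps a fixed fraction of its entropy.

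\begin{cor}\label{cor:indep}
Let $Y$ be the output of a $(q,\epsilon,0)$-sampled mechanism.
\begin{enumerate}
\item Suppose the entries are independent, and define $\tau$ by
\begin{equation}\label{eq:tau}
\frac{\tau}{1-\tau}=\frac{e^\epsilon-1}{\epsilon}\cdot\frac{q}{1-q}.
\end{equation}
Then $\Hm(U\mid V,Y)\ge\Phi_\tau(h,b)$ for every $(h,b)$-pair. In particular, every feature satisfies
\[
\Hm(U\mid Y)\ \ge\ \frac{1-\sqrt\tau}{1+\sqrt\tau}\,\Hm(U).
\]
For $\delta>0$ and $h\le\log(\epsilon/\delta)$, the bound is $\Phi_\tau(h,b)-\log8$.
\item Suppose the prior is $C$-local and $\epsilon\le1$. Then $\Hm(U\mid Y)\ge(1-3\sqrt{Cq})\,\Hm(U)$ for every feature.
\end{enumerate}
\end{cor}

For instance, take independent entries, $q=0.01$ and $\epsilon=1$. Then every feature keeps more than $76\%$ of its entropy, however much the mechanism learns about the population. In Example~\ref{ex:fields}, such a mechanism recovers all $d$ majorities with high probability once $n$ is large.

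\begin{exa}[Both tools are needed]
If a rate-$q$ sample is published as it is, then $D_1$ can be guessed with probability at least $q$, whatever its entropy. Suppose instead that all $n$ entries are used, that they are independent fair bits, and that their sum $U$ is released with Laplace noise of scale $1/\epsilon$. Then $\Hm(U)\ge\frac12\log n$, but rounding the output gives $U$ with probability $1-e^{-\epsilon/2}$. In both cases a feature of unbounded entropy is left with bounded entropy.
\end{exa}

\begin{rem}[Side information of unlimited length]
Let $\delta=0$. Suppose the adversary also sees a variable $\Theta$ with $(\Theta,U,V)-X-Y$, and that the entries are independent given $\Theta$. For example, $\Theta$ may be the population parameter of a mixture of i.i.d.\ priors, together with any fixed subset of the entries. Given $\Theta=\theta$, Theorem~\ref{thm:main} bounds her success probability by $a_\theta^{\lambda(1-t)}e^{\lambda tb}$, where $a_\theta$ is her success probability without $Y$. This expression is concave in $a_\theta$, so we can average over $\theta$. Hence Corollary~\ref{cor:indep}(1) holds with $\Theta$ added to both conditionings, and the length of $\Theta$ does not count toward $b$.
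\end{rem}

\subsection{How Much Utility Is Compatible with Privacy?}
Sampling discards information, so one might hope for a better method. We now show that none exists.

\begin{defi}[Efficiency]
A \emph{workload} of dimension $d$ is a statistic $W=W(X)\in\mathbb R^d$ with $\E W=0$, $\E WW^\top=I_d$ and $\E\|W\|^4\le4d^2$. The \emph{efficiency} of a mechanism for $W$ is
\[
\frac1d\,\E\bigl\|\E[W\mid Y]\bigr\|^2=1-\frac1d\,\E\bigl\|W-\E[W\mid Y]\bigr\|^2 .
\]
\end{defi}
Efficiency measures what the output says about the population. Consider a smooth $d$-parameter model, and let $J_X$ and $J_Y$ be the Fisher information matrices of $X$ and $Y$. Take $W$ to be $J_X^{-1/2}$ times the score of $X$. The score of $Y$ is the conditional expectation of the score of $X$, so the efficiency equals $\frac1d\operatorname{tr}(J_X^{-1}J_Y)$. This is the fraction of Fisher information that the mechanism retains.

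\begin{thm}[Converse]\label{thm:converse}
For all $0<\tau<q\le1$ there is a constant $c$ with the following property. For all $h,b\ge0$ there is $d_0$ such that, under any prior, any mechanism with efficiency at least $q$ for a workload of dimension $d\ge d_0$ admits an $(h,b)$-pair with
\[
\Hm(U\mid V,Y)\ \le\ \Phi_\tau(h,b)+c .
\]
\end{thm}
The mechanism in this theorem need not sample or be differentially private, and it may depend on the prior. The constant $c$ does not depend on $h$ or $b$.

\subsection{Sampled Laplace Mechanism and Counting Queries}\label{ssec:laplace}
The \emph{sampled Laplace mechanism} releases the histogram of a rate-$q$ sample with independent Laplace noise of scale $1/\epsilon$ in each cell. It is a $(q,\epsilon,0)$-sampled mechanism.

\begin{prop}\label{prop:laplace}
Let the entries be i.i.d.\ with $p_{\min}=\min_a\PP(D_1=a)>0$, and let $n\ge1/p_{\min}$. Suppose $\varphi(D_1)\in\mathbb R^d$ has mean zero and identity covariance. Then $W=n^{-1/2}\sum_i\varphi(D_i)$ is a workload, and the sampled Laplace mechanism has efficiency at least $q-2/(n\epsilon^2p_{\min})$ for it.
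\end{prop}

This covers all normalized families of counting queries and the scores of all smooth i.i.d.\ models with full support. It also shows that our two bounds meet. Fix a target efficiency $q$ and any $\tau\in(q,1)$. Choose a sampling rate strictly between $q$ and $\tau$, and choose $\epsilon$ so that \eqref{eq:tau} holds at that rate. For large $n$, the sampled Laplace mechanism has efficiency at least $q$ and leaves $\Phi_\tau(h,b)$ nats in every $(h,b)$-pair. For $\tau<q$ and large $d$, no mechanism of efficiency $q$ guarantees more than $\Phi_\tau(h,b)+c$.

Thus $\Phi_q$ is the optimal trade-off as $h\to\infty$ with $b/h$ fixed. Without auxiliary information, the best fraction of entropy that can be guaranteed at efficiency $q$ is $(1-\sqrt q)/(1+\sqrt q)$. In general there is a threshold at
\[
q=\frac{h}{h+b}.
\]
Below it, a single mechanism makes every secret exponentially hard to guess. Above it, every mechanism lets some secret be guessed with probability bounded away from zero. The conclusion of \citet{dworknaor} corresponds to $b\to\infty$, where the threshold is zero.

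\section{Comparing the Two Dichotomies}\label{sec:compare}
We now compare the two dichotomies, first feature by feature and then task by task. The proofs are in Appendix~\ref{app:compare}.

\subsection{What Can Be Learned by Association?}
Under a strongly correlated prior, $\eta(t)$ may be close to one, and some high-entropy features can be learned. We can still say which features these are.

\begin{defi}[Visibility]
A feature $U$ is \emph{$(K,\alpha)$-visible at rate $t$} if there is a map $L$ from partial databases to subsets of $\cU$ of size at most $K$ such that, with probability at least $\alpha$ over $(U,X)$,
\[
\PP\bigl(U\in L(X_S)\mid U,X\bigr)\ge\tfrac12,
\]
where $S$ is a rate-$t$ sample.
\end{defi}
A visible feature is one that independent surveys of the same database would repeatedly put on their short lists. An entry that is uniform on a large alphabet and independent of the others is not of this kind when $t<1/2$, even though a fraction $t$ of all samples reveal it exactly.

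\begin{thm}[Inference by association]\label{thm:assoc}
Let the prior and the feature $U$ be arbitrary, and let $\epsilon\le1$.
\begin{enumerate}
\item Suppose $U$ can be guessed with probability $s$ from the output of a $(q,\epsilon,\delta)$-sampled mechanism, where $q<1/4$ and $\delta\le\epsilon s^4/32$. Then $U$ is $(32/s^4,s/2)$-visible at rate $4q$.
\item Let $0<\delta<1$ and $T=\lceil(4/\epsilon)\log(3/\delta)\rceil$. Suppose $U$ is $(K,\alpha)$-visible at rate $q/T$. Then $U$ can be guessed with probability at least $\alpha/(24K)$ from the output of some $(q,\epsilon,\delta)$-sampled mechanism.
\end{enumerate}
\end{thm}
In the stated range, the least entropy that a sampled mechanism can leave in $U$ is therefore determined by the least value of $\log(K/\alpha)$, up to constants and a factor $4T$ in the sampling rate.

\subsection{Which Tasks Can Be Solved?}
A \emph{task} has a finite output set $\cY$ and assigns to each distribution $P$ on $\cD$ a set $\cY_P\subseteq\cY$ of correct answers. A mechanism solves it with error $\beta$ if, for every $P$, its output lies in $\cY_P$ with probability at least $1-\beta$ when the entries are i.i.d.\ from $P$. We call a mechanism \emph{$(h,h')$-hiding} if, under every i.i.d.\ prior, every feature with $\Hm(U)\ge h$ has $\Hm(U\mid Y)\ge h'$.

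\begin{thm}[Equivalence for statistical tasks]\label{thm:tasks}
Let $\beta,\gamma\in(0,1)$.
\begin{enumerate}
\item Suppose a $(1,\delta)$-differentially private mechanism on $k$ entries solves a task with error $\beta$. Then so does a mechanism on $\lceil8k/\gamma^2\rceil$ entries that is $(h,(1-\gamma)h-\log16)$-hiding for all $0\le h\le\log(1/\delta)$.
\item Suppose an $(h,2\log(n/\beta))$-hiding mechanism on $n$ entries solves a task with error $\beta$. Then for all $\epsilon,\delta\in(0,1]$, an $(\epsilon,\delta)$-differentially private mechanism on $O\bigl(e^h\epsilon^{-1}\log(2/(\beta\delta))\bigr)$ entries solves it with error $15\beta$.
\end{enumerate}
\end{thm}
If a mechanism preserves a constant fraction of entropy, then $e^h$ in part (2) is polynomial in $n/\beta$. Neither part depends on the size of $\cD$ or $\cY$. Bounds for private learning, such as those in terms of the Littlestone dimension \citep{ablmm}, therefore transfer to the local/global dichotomy.

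\section{Other Related Works}
\subsection*{Inferential guarantees.}
Besides the additive bounds cited in the introduction, differential privacy is known to limit the reconstruction of one target entry \citep{balle,che} and inference about one entry under weak correlation \citep{ghosh}. Recent work on PML sharpens per-entry bounds for linear queries \citep{zhao} and introduces failure probabilities \citep{envelopes}. Perfect generalization \citep{cummings,bun} protects the whole sample, at the quadratic cost mentioned above. Zero-knowledge privacy \citep{gehrke} compares a release with a small random sample, which itself exposes some entries. Entropic security \citep{dodis} and maximal correlation secrecy \citep{li} cover all features, but they bound an additive guessing advantage, so the guessing probability need not tend to zero as the entropy grows. To our knowledge, no earlier result bounds the fraction of entropy lost by all features for general private algorithms.

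\subsection*{Sources of the techniques.}
Reverse hypercontractivity for resampling operators is developed by \citet{mos}. Sampling only deletes entries, and for this operator the inequality needs a restriction on the function. The closest result we know is that of \citet{npy}, who credit S.~Bachmann and prove \emph{forward} hypercontractivity for non-increasing functionals of a Poisson process. The idea of using reverse hypercontractivity to turn a Shannon-type bound into an exponential one is due to \citet{lvv}. The function \eqref{eq:Phi} appears, in other variables, as the optimal exponent for agreeing on a random string from noisy copies of uniform bits \citep{gr}; the case $b=0$ is due to \citet{bm}. Our attack uses a random code with two thresholds, as in nearest neighbor search \citep{alrw}. Theorem~\ref{thm:assoc}(2) is a variant of sample-and-aggregate \citep{nrs} and of private selection from lists \citep{gkm}. Theorem~\ref{thm:tasks}(2) follows the route from stability to privacy used by \citet{bun} and \citet{bpp}. Our step there is to derive stability from hiding.

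\section{Conclusions}
The local/global dichotomy can be realized by mechanisms that know nothing about the population. Our results support three conclusions.
\begin{itemize}
\item A useful mechanism must reveal many nats in total, but it can limit the fraction of entropy that any one feature loses.
\item With sampling, a guarantee about single entries becomes a prior-to-posterior guarantee about all features.
\item For i.i.d.\ data and efficiency $q$, auxiliary information of about $h(1-q)/q$ nats is needed to expose a secret of $h$ nats, and in high dimension this amount suffices for some secret.
\end{itemize}
The results have limits. Our guarantee holds on average and with high probability over the output, whereas PML constrains every output. The trade-off is asymptotic, and our proof takes $d_0$ exponential in $h+b$. For correlated priors, Theorem~\ref{thm:assoc} determines the exponent only up to constants and a change of sampling rate. The exact trade-off for such priors remains open.

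\begin{thebibliography}{99}
\small
\bibitem[Alon et~al.(2022)]{ablmm} N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. \emph{J. ACM}, 69(4), 2022.
\bibitem[Alvim et~al.(2011)]{alvim} M.~Alvim, M.~Andr\'es, K.~Chatzikokolakis, and C.~Palamidessi. On the relation between differential privacy and quantitative information flow. In \emph{ICALP}, 2011.
\bibitem[Andoni et~al.(2017)]{alrw} A.~Andoni, T.~Laarhoven, I.~Razenshteyn, and E.~Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In \emph{SODA}, 2017.
\bibitem[Balle et~al.(2022)]{balle} B.~Balle, G.~Cherubin, and J.~Hayes. Reconstructing training data with informed adversaries. In \emph{IEEE S\&P}, 2022.
\bibitem[Barthe and K\"opf(2011)]{barthe} G.~Barthe and B.~K\"opf. Information-theoretic bounds for differentially private mechanisms. In \emph{CSF}, 2011.
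\bibitem[Blanc et~al.(2025)]{bpp} G.~Blanc, W.~Pires, and T.~Pitassi. Differential privacy from axioms. arXiv:2511.21876, 2025.
\bibitem[Bogdanov and Mossel(2011)]{bm} A.~Bogdanov and E.~Mossel. On extracting common random bits from correlated sources. \emph{IEEE Trans. Inf. Theory}, 57(10), 2011.
\bibitem[Bun et~al.(2023)]{bun} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.
\bibitem[Che et~al.(2026)]{che} X.~Che, D.~Xu, and S.~Yuan. Memorization is not extraction: Tight differential-privacy bounds and audit blind spots. arXiv:2608.27782, 2026.
\bibitem[Chen et~al.(2021)]{clv} Z.~Chen, K.~Liu, and E.~Vigoda. Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. In \emph{STOC}, 2021.
\bibitem[Cummings et~al.(2016)]{cummings} R.~Cummings, K.~Ligett, K.~Nissim, A.~Roth, and Z.~S. Wu. Adaptive learning with robust generalization guarantees. In \emph{COLT}, 2016.
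\bibitem[Dalenius(1977)]{dalenius} T.~Dalenius. Towards a methodology for statistical disclosure control. \emph{Statistisk Tidskrift}, 15, 1977.
\bibitem[Dodis and Smith(2005)]{dodis} Y.~Dodis and A.~Smith. Entropic security and the encryption of high entropy messages. In \emph{TCC}, 2005.
\bibitem[Dwork and Naor(2010)]{dworknaor} C.~Dwork and M.~Naor. On the difficulties of disclosure prevention in statistical databases or the case for differential privacy. \emph{J. Privacy and Confidentiality}, 2(1), 2010.
\bibitem[Dwork et~al.(2006)]{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[Dwork et~al.(2015)]{dfhprr} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.
\bibitem[Gavinsky et~al.(2015)]{readk} D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 47(1), 2015.
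\bibitem[Gehrke et~al.(2011)]{gehrke} J.~Gehrke, E.~Lui, and R.~Pass. Towards privacy for social networks: A zero-knowledge based definition of privacy. In \emph{TCC}, 2011.
\bibitem[Ghazi et~al.(2020)]{gkm} B.~Ghazi, R.~Kumar, and P.~Manurangsi. Differentially private clustering: Tight approximation ratios. In \emph{NeurIPS}, 2020.
\bibitem[Ghosh and Kleinberg(2017)]{ghosh} A.~Ghosh and R.~Kleinberg. Inferential privacy guarantees for differentially private mechanisms. In \emph{ITCS}, 2017.
\bibitem[Guruswami and Radhakrishnan(2016)]{gr} V.~Guruswami and J.~Radhakrishnan. Tight bounds for communication-assisted agreement distillation. In \emph{CCC}, 2016.
\bibitem[Holenstein(2007)]{holenstein} T.~Holenstein. Parallel repetition: Simplifications and the no-signaling case. In \emph{STOC}, 2007.
\bibitem[Kaas and Buhrman(1980)]{kaas} R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34(1), 1980.
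\bibitem[Kifer and Machanavajjhala(2011)]{kifer} D.~Kifer and A.~Machanavajjhala. No free lunch in data privacy. In \emph{SIGMOD}, 2011.
\bibitem[Li and El~Gamal(2018)]{li} C.~T. Li and A.~El~Gamal. Maximal correlation secrecy. \emph{IEEE Trans. Inf. Theory}, 64(5), 2018.
\bibitem[Liu et~al.(2020)]{lvv} J.~Liu, R.~van Handel, and S.~Verd\'u. Second-order converses via reverse hypercontractivity. \emph{Mathematical Statistics and Learning}, 2(2), 2020.
\bibitem[Mossel et~al.(2013)]{mos} E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem[Nissim et~al.(2007)]{nrs} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem[Nourdin et~al.(2020)]{npy} I.~Nourdin, G.~Peccati, and X.~Yang. Restricted hypercontractivity on the Poisson space. \emph{Proc. Amer. Math. Soc.}, 148, 2020.
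\bibitem[Rogers et~al.(2016)]{rogers} R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In \emph{FOCS}, 2016.
\bibitem[Saeidian et~al.(2023)]{source} S.~Saeidian, G.~Cervia, T.~J. Oechtering, and M.~Skoglund. Rethinking disclosure prevention with pointwise maximal leakage. arXiv:2303.07782, 2023.
\bibitem[Saeidian et~al.(2026)]{envelopes} S.~Saeidian, C.~Pinz\'on, and C.~Palamidessi. Information leakage envelopes. arXiv:2605.21185, 2026.
\bibitem[Zhao et~al.(2026)]{zhao} H.~Zhao, S.~Saeidian, and T.~J. Oechtering. Context-aware privacy bounds for linear queries. arXiv:2601.02855, 2026.
\end{thebibliography}

\newpage
\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:pml}}
Let $P^{(1)},\dots,P^{(N)}$ be the priors, and let $B_1,\dots,B_N$ be the disjoint decision regions. We have $P_{Y\mid X=x}(B_j)\le e^\epsilon P^{(1)}_Y(B_j)$ for every $x$. Averaging over $x\sim P^{(j)}$ gives $1/2\le e^\epsilon P_Y^{(1)}(B_j)$, and summing over $j$ gives $N/2\le e^\epsilon$. \qed

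\subsection{Proof of Theorem~\ref{thm:main}}
We begin with an inequality about sampling alone.

\begin{lem}\label{lem:key}
Let $0<q<t<1$, and let $\lambda$ be as in \eqref{eq:lambda}. Let $S$ be a rate-$t$ sample, and let $R$ keep each element of $S$ independently with probability $q/t$, so that $R$ is a rate-$q$ sample. Suppose $g\colon2^{[n]}\to[0,1]$ satisfies
\begin{equation}\label{eq:insert}
g(A\cup\{i\})\le e^\epsilon g(A)\qquad\text{for all $A$ and $i$.}
\end{equation}
Then, with the convention $\log0=-\infty$,
\[
\log\E g(R)\ \le\ \lambda\,\E\log\E[g(R)\mid S].
\]
\end{lem}

\begin{proof}
We show that every positive function $g$ satisfying \eqref{eq:insert} obeys
\begin{equation}\label{eq:rev}
\E\log\E[g(R)\mid S]\ \ge\ \frac1\lambda\log\E\bigl[g(R)^\lambda\bigr].
\end{equation}
This proves the lemma for positive $g$, since $g^\lambda\ge g$ when $g\le1$. If $g$ has zeros, apply the result to $\theta+(1-\theta)g$ and let $\theta\downarrow0$.

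First let $n=1$. By scaling, assume $g(\emptyset)=1$ and $g(\{1\})=e^s$ with $s\le\epsilon$. The two sides of \eqref{eq:rev} are
\[
f_1(s)=t\log\Bigl(1+\frac qt(e^s-1)\Bigr),\qquad f_2(s)=\frac1\lambda\log\bigl(1+q(e^{\lambda s}-1)\bigr).
\]
Both vanish at $s=0$. Their derivatives are positive and satisfy
\[
\frac q{f_1'(s)}=1-\Bigl(1-\frac qt\Bigr)(1-e^{-s}),\qquad \frac q{f_2'(s)}=1-(1-q)(1-e^{-\lambda s}).
\]
Since $1-q/t=(1-q)(1-w)$, for $s\ne0$ we get
\[
\frac q{f_2'(s)}-\frac q{f_1'(s)}=(1-q)(1-e^{-s})\left[1-w-\frac{1-e^{-\lambda s}}{1-e^{-s}}\right].
\]
The fraction in the bracket is the slope of the chord of the concave function $y\mapsto y^\lambda$ between $e^{-s}$ and $1$, so it increases with $s$. By \eqref{eq:lambda}, it equals $1-w$ at $s=\epsilon$. The bracket is therefore nonnegative for $s\le\epsilon$. It follows that $f_1'\le f_2'$ on $(-\infty,0)$ and $f_1'\ge f_2'$ on $(0,\epsilon]$. Hence $f_1\ge f_2$ on $(-\infty,\epsilon]$.

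For the induction step, put $S'=S\setminus\{n\}$ and $R'=R\setminus\{n\}$. The power mean
\[
m(a_0,a_1)=\bigl((1-q)a_0^\lambda+qa_1^\lambda\bigr)^{1/\lambda}
\]
is increasing and homogeneous, and it is concave because $\lambda<1$. By the first two properties, $g'(A)=m\bigl(g(A),g(A\cup\{n\})\bigr)$ satisfies \eqref{eq:insert} on subsets of $[n-1]$. Given $S'$, let $a_0=\E[g(R')\mid S']$ and $a_1=\E[g(R'\cup\{n\})\mid S']$, so that $a_1\le e^\epsilon a_0$. The case $n=1$ and Jensen's inequality give
\[
\E\bigl[\log\E[g(R)\mid S]\bigm|S'\bigr]\ \ge\ \log m(a_0,a_1)\ \ge\ \log\E[g'(R')\mid S'].
\]
Take expectations and apply the induction hypothesis to $g'$. Since $\E[g'(R')^\lambda]=\E[g(R)^\lambda]$, we obtain \eqref{eq:rev}.
\end{proof}

We now prove the theorem. Let $Y=M(X_R)$, and let $f(V,Y)$ be an optimal guess of $U$. Define
\[
G(u,v,x)=\PP\bigl(f(v,Y)=u\mid X=x\bigr),\qquad s=\E\,G(U,V,X)=e^{-\Hm(U\mid V,Y)}.
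\]

\emph{Step 1: a predictor that sees a larger sample.} For a partial database $z$, let $r(u\mid v,z)$ be the probability that $f(v,M(z'))=u$, where $z'$ keeps each entry of $z$ independently with probability $q/t$. This is a probability mass function in $u$. Let $\theta=\delta/(e^\epsilon-1+\delta)$. Then $\theta\le\delta/\epsilon$ and $(1-\theta)\delta=(e^\epsilon-1)\theta$. By the last identity and the privacy of $M$, for fixed $(u,v,x)$ the function
\[
g(A)=\theta+(1-\theta)\,\PP\bigl(f(v,M(x_A))=u\bigr)
\]
satisfies \eqref{eq:insert}. It takes values in $[0,1]$, and $\E g(R)\ge G(u,v,x)$. Writing $\tilde r=\theta+(1-\theta)r$, we have $\E[g(R)\mid S]=\tilde r(u\mid v,x_S)$. Lemma~\ref{lem:key} yields
\begin{equation}\label{eq:pointwise}
-\log G(u,v,x)\ \ge\ \lambda\,\E\bigl[-\log\tilde r(u\mid v,x_S)\bigr].
\end{equation}

\emph{Step 2: conditioning on success.} Let $P$ be the law of $(U,V,X)$, and put $Q(u,v,x)=P(u,v,x)G(u,v,x)/s$. Extend both laws by $Z=X_S$, where $S$ is a fresh rate-$t$ sample. Write $\Delta=\KL(Q_{UVX}\Vert P_{UVX})$. By the definition of $Q$,
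\[
-\log s=\Delta+\E_Q[-\log G(U,V,X)].
\]
We have $\sum_u\tilde r(u\mid v,z)\le1+\theta|\cU|$. Hence Gibbs' inequality bounds $\E_Q[-\log\tilde r(U\mid V,Z)]$ from below by $H_Q(U\mid V,Z)-\log(1+\theta|\cU|)$. Using \eqref{eq:pointwise} and $\lambda\le1$, we get
\begin{equation}\label{eq:var}
-\log s\ \ge\ \lambda\bigl(\Delta+H_Q(U\mid V,Z)\bigr)-\log(1+\theta|\cU|).
\end{equation}

\emph{Step 3: contraction.} Put $J=\Delta+H_Q(U\mid V)$. Since $P(u,v,x)\le P(x)$,
\[
\E_Q\,\KL(Q_{X\mid U,V}\Vert P_X)=\E_Q\log\frac{Q(U,V,X)}{Q(U,V)P(X)}\le\Delta+H_Q(U,V)\le J+b .
\]
Applying the definition of $\eta(t)$ to each conditional law $Q_{X\mid U=u,V=v}$, we obtain
\[
I_Q(U;Z\mid V)\le I_Q(U,V;Z)\le\E_Q\,\KL(Q_{Z\mid U,V}\Vert P_Z)\le\eta(t)(J+b).
\]
Therefore $\Delta+H_Q(U\mid V,Z)\ge(1-\eta(t))J-\eta(t)b$. Next let $a_v=\max_uP(u,v)$. By data processing and the log-sum inequality,
\[
J\ \ge\ \E_Q\log\frac{Q(V)}{P(U,V)}\ \ge\ \sum_vQ(v)\log\frac{Q(v)}{a_v}\ \ge\ -\log\sum_va_v=\Hm(U\mid V).
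\]
Substituting into \eqref{eq:var} gives
\begin{equation}\label{eq:general}
\Hm(U\mid V,Y)\ \ge\ \lambda\Bigl((1-\eta(t))\,\Hm(U\mid V)-\eta(t)\,b\Bigr)-\log\Bigl(1+\frac{\delta|\cU|}{\epsilon}\Bigr).
\end{equation}
For $\delta=0$, this proves the theorem.

\emph{Step 4: the case $\delta>0$.} For each $v$ with $P(v)>0$, let $\tilde a_v=\max\{a_v,e^{-h}P(v)\}$. Start from the partition of $\cU$ into singletons, and keep merging two cells whose total mass under $P(\cdot,v)$ is at most $\tilde a_v$. At the end, every cell has mass at most $\tilde a_v$, and all but at most one have mass above $\tilde a_v/2$. So there are at most $2e^h+1\le3e^h$ cells. Let $\tilde U$ be the index of the cell that contains $U$ in the partition for $V$. Since $\sum_v\tilde a_v\le2e^{-h}$, we have $\Hm(\tilde U\mid V)\ge h-\log2$. A correct guess of $U$ gives a correct guess of $\tilde U$, so $\Hm(U\mid V,Y)\ge\Hm(\tilde U\mid V,Y)$. Apply \eqref{eq:general} to $\tilde U$. When $e^h\le\epsilon/\delta$, the last logarithm is at most $\log4$, and the total loss is at most $\log8$. \qed

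\subsection{Proof of Corollary~\ref{cor:indep}}\label{app:cor}
We first verify \eqref{eq:shearer}. Given $Q_X\ll P_X$, let $Q_\xi$ be the law on the sources whose density with respect to $P_\xi$ is $(dQ_X/dP_X)(X)$. It induces $Q_X$, and by the chain rule
\[
\KL(Q_X\Vert P_X)=\KL(Q_\xi\Vert P_\xi)=\sum_j\Delta_j,\qquad \Delta_j=\E_Q\,\KL(Q_{\xi_j\mid\xi_1,\dots,\xi_{j-1}}\Vert P_{\xi_j}).
\]
For $A\subseteq[m]$, the chain rule and convexity give $\KL(Q_{\xi_A}\Vert P_{\xi_A})\le\sum_{j\in A}\Delta_j$. Given $S$, the partial database $X_S$ is a function of the sources that affect entries in $S$. Each source is among these with probability at most $Ct$. Data processing and averaging over $S$ give \eqref{eq:shearer}.

(1) If $h\le\tau(h+b)$, there is nothing to prove. Otherwise take $t=\sqrt{\tau h/(h+b)}$, so that $q<\tau<t<1$. From $\log(1+y)\le y$ and \eqref{eq:tau},
\[
\lambda\ \ge\ 1-\frac{e^\epsilon-1}{\epsilon}\,w=1-\frac{\tau(1-t)}{t(1-\tau)}=\frac{1-\tau/t}{1-\tau}=\frac{\sqrt h-\sqrt{\tau(h+b)}}{(1-\tau)\sqrt h}.
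\]
Since $\eta(t)\le t$, we also have $h-\eta(t)(h+b)\ge\sqrt h\,\bigl(\sqrt h-\sqrt{\tau(h+b)}\bigr)$. The product of these two positive lower bounds is $\Phi_\tau(h,b)$, and Theorem~\ref{thm:main} gives the claims.

(2) We may assume $9Cq<1$. Take $t=\sqrt{q/C}\in(q,1)$. Then $\eta(t)\le\sqrt{Cq}$ and $w\le q/t=\sqrt{Cq}$. As $\epsilon\le1$, we have $\lambda\ge1-(e-1)w$. Hence $\lambda(1-\eta(t))\ge1-e\sqrt{Cq}$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}
Let $\Psi$ be the standard normal tail function. We use the elementary bounds $\Psi(s)\le e^{-s^2/2}$ for $s\ge0$ and $\Psi(s)\ge\frac13e^{-(s+1)_+^2/2}$ for all $s$. We also use two classical facts about standard normal variables $\Gamma,\Gamma'$ that are jointly normal with correlation $a$. The probability $\PP(\Gamma>s,\Gamma'>s')$ is nondecreasing in $a$ (Slepian's inequality). The indicators of $\Gamma>s$ and $\Gamma'>s$ have covariance at most $|a|$ (Gebelein's inequality).

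Fix $\rho$ with $\sqrt\tau<\rho<\sqrt q$, and put $\zeta=(\sqrt q-\rho)/2$. We may assume that $h+b$ exceeds a constant $c_0$ depending only on $\tau$ and $\rho$. Otherwise, take $V$ constant and $U$ independent of $X$ with entropy $h$, and the claim holds for any $c\ge c_0$.

\emph{Step 1: the output is often aligned with the workload.} Let $\hat W=\E[W\mid Y]$ and
\[
\cG=\bigl\{\|W\|\ge\zeta\sqrt d,\ \ \langle W,\hat W\rangle>\rho\,\|W\|\,\|\hat W\|\bigr\}.
\]
We always have $\langle W,\hat W\rangle\le\|\hat W\|\bigl(\rho\|W\|+\zeta\sqrt d+\|W\|\mathbf 1_\cG\bigr)$. Also, $\E\langle W,\hat W\rangle=\E\|\hat W\|^2\ge qd$. Taking expectations and applying the Cauchy--Schwarz inequality gives
\[
\sqrt{qd}\ \le\ \rho\sqrt d+\zeta\sqrt d+\bigl(\E\|W\|^4\,\PP(\cG)\bigr)^{1/4}.
\]
Hence $\PP(\cG)\ge\zeta^4/4$.

\emph{Step 2: a random code.} Let $N=\lceil6e^h\rceil$ and $N'=\lfloor e^b\rfloor$. Define $s_1,s_2>0$ by $\Psi(s_1)=1/(NN')$ and $\Psi(s_2)=1/N$. Draw independent standard Gaussian vectors $\gamma_{u,v}\in\mathbb R^d$ for $(u,v)\in[N]\times[N']$. Call $(u,v)$ \emph{active} if $\|W\|\ge\zeta\sqrt d$ and $\langle\gamma_{u,v},W\rangle>s_1\|W\|$. If exactly one pair is active, let $(U,V)$ be that pair. Otherwise let $(U,V)$ be uniformly random. For each fixed code, $(U,V)-X-Y$ is a Markov chain and $\log|\cV|\le b$. The adversary outputs the least $u$ with $\langle\gamma_{u,V},\hat W\rangle>s_2\|\hat W\|$, or $u=1$ if there is none.

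\emph{Step 3: the secret has large entropy.} For a fixed code, let $\mu_{u,v}$ be the probability that $(u,v)$ is active. Call the code \emph{good} if $\mu_{u,v}\le2/(NN')$ for all pairs. For a good code, $\PP(U=u,V=v)\le3/(NN')$, and so $\Hm(U\mid V)\ge\log(N/3)\ge h$.

Over the choice of the code, $\E\mu_{u,v}\le1/(NN')$. Let $W'$ be an independent copy of $W$, so that $\E\langle W,W'\rangle^2=d$. When both vectors have norm at least $\zeta\sqrt d$, their normalized inner products with $\gamma_{u,v}$ have correlation at most $|\langle W,W'\rangle|/(\zeta^2d)$ in absolute value. Gebelein's inequality gives
\[
\Var\mu_{u,v}\ \le\ \frac{\E|\langle W,W'\rangle|}{\zeta^2d}\ \le\ \frac1{\zeta^2\sqrt d}.
\]
By Chebyshev's inequality and a union bound, the code fails to be good with probability at most $(NN')^3/(\zeta^2\sqrt d)$.

\emph{Step 4: the attack succeeds.} Fix an outcome of $(X,Y)$ in $\cG$. Over the choice of the code, the pairs
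\[
(\Gamma_{u,v},\Gamma'_{u,v})=\Bigl(\frac{\langle\gamma_{u,v},W\rangle}{\|W\|},\ \frac{\langle\gamma_{u,v},\hat W\rangle}{\|\hat W\|}\Bigr)
\]
are i.i.d.\ standard bivariate normal with correlation above $\rho$. The adversary is correct if some $(u,v)$ satisfies three conditions:
\begin{itemize}
\item $\Gamma_{u,v}>s_1$ and $\Gamma'_{u,v}>s_2$;
\item $\Gamma_{u',v'}\le s_1$ for all $(u',v')\ne(u,v)$;
\item $\Gamma'_{u',v}\le s_2$ for all $u'\ne u$.
\end{itemize}
These events are disjoint for distinct pairs $(u,v)$. The last two conditions are independent of the first, and they hold together with probability at least $(1-2/N)^N(1-1/(NN'))^{NN'}\ge1/64$. By Slepian's inequality, the first holds with probability at least $\Psi(s_1)\Psi(z)$, where
\[
z=\frac{s_2-\rho s_1}{\sqrt{1-\rho^2}}.
\]
Summing over the $NN'$ pairs, the adversary is correct with probability at least $\Psi(z)/64$.

It remains to bound $z$. We have $N\le7e^h$ and $NN'\ge3e^{h+b}$, so the bounds on $\Psi$ give $s_2\le\sqrt{2h}+2$ and $s_1\ge\sqrt{2(h+b)}-1$. Put $\psi(a)=(\sqrt h-a\sqrt{h+b})/\sqrt{1-a^2}$. Then $\Phi_\tau(h,b)=\psi(\sqrt\tau)_+^2$, and for $0\le a<1$,
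\[
\psi'(a)=\frac{a\sqrt h-\sqrt{h+b}}{(1-a^2)^{3/2}}\ \le\ -\frac{\sqrt{h+b}}2 .
\]
If $c_0$ is large enough, it follows that
\[
z+1\ \le\ \sqrt2\,\psi(\rho)+\frac4{\sqrt{1-\rho^2}}\ \le\ \sqrt2\,\psi(\sqrt\tau).
\]
Hence $\Psi(z)\ge\frac13e^{-\Phi_\tau(h,b)}$. Averaged over codes, the success probability is at least $p_0=\zeta^4e^{-\Phi_\tau(h,b)}/768$. Choose $d_0$ so that the failure probability in Step 3 is at most $p_0/2$. Then some good code has success probability at least $p_0/2$. This proves the theorem with $c=\max\{c_0,\log(1536/\zeta^4)\}$. \qed

\subsection{Proof of Proposition~\ref{prop:laplace}}
Since $\E\|\varphi(D_1)\|^2=d$, we have $\sum_a\|\varphi(a)\|^2\le d/p_{\min}$ and $\E\|\varphi(D_1)\|^4\le d^2/p_{\min}$. Expanding the fourth moment gives
\[
\E\|W\|^4=\frac1n\,\E\|\varphi(D_1)\|^4+\Bigl(1-\frac1n\Bigr)(d^2+2d)\le4d^2 .
\]
Let $Y_a$ be the released count of the symbol $a$, and let $N_a$ be its noise. The estimator $n^{-1/2}\sum_a\varphi(a)Y_a$ of $W$ has error $n^{-1/2}\bigl(\sum_a\varphi(a)N_a-\sum_{i\notin R}\varphi(D_i)\bigr)$. Its mean squared error is at most $(1-q)d+2d/(n\epsilon^2p_{\min})$, and that of $\E[W\mid Y]$ is no larger. \qed

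\section{Proofs for Section~\ref{sec:compare}}\label{app:compare}

\subsection{Proof of Theorem~\ref{thm:assoc}}
(1) We use the notation of the proof of Theorem~\ref{thm:main}, with $V$ constant, $t=4q$, and $f$ the given guess. Then $w\le1/4$, so $\lambda\ge1-(e-1)/4>1/2$. Since $\E G(U,X)\ge s$, the event $G(U,X)\ge s/2$ has probability at least $s/2$. For $(u,x)$ in this event, \eqref{eq:pointwise} gives $\E[-\log\tilde r(u\mid x_S)]\le2\log(2/s)$. The variable in the expectation is nonnegative. By Markov's inequality, $\tilde r(u\mid x_S)\ge s^4/16$ with probability at least $1/2$. In that case $r(u\mid x_S)\ge s^4/16-\delta/\epsilon\ge s^4/32$. So we may take $L(z)=\{u:r(u\mid z)\ge s^4/32\}$, which has at most $32/s^4$ elements.

(2) The algorithm gives each index an independent uniform label in $[T]$. This splits the rate-$q$ sample into $T$ disjoint parts, each of which is a rate-$q/T$ sample. It applies $L$ to each part, and lets $c_u$ be the number of lists that contain $u$. Define
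\[
\chi(c)=\min\Bigl\{1,\ \frac{e^{\epsilon c}-1}{e^{\epsilon T/4}-1}\Bigr\}.
\]
By convexity, $\chi(c)\le4c/T$, and so $\sum_u\chi(c_u)\le4K$. The algorithm outputs each $u$ with probability $\chi(c_u)/(8K)$. With the remaining probability, which is at least $1/2$, it outputs a symbol $*$.

To check privacy, fix the labels, and let $p,p'$ be the output distributions on two neighbors. Only one list differs between them. Hence at most $K$ counts increase in either direction, each by one. The choice of $T$ gives $\chi(c+1)\le e^\epsilon\chi(c)+\delta$. Thus $p'(B)\le e^\epsilon p(B)+\delta/8$ for all $B\subseteq\cU$, and the same holds with $p$ and $p'$ exchanged. Moreover,
\[
p'(*)-p(*)=p(\cU)-p'(\cU)\le(e^\epsilon-1)p'(\cU)+\delta/8\le(e^\epsilon-1)p(*)+\delta/8 .
\]
So the algorithm is $(\epsilon,\delta)$-differentially private.

With probability at least $\alpha$ over $(U,X)$, we have $\E[c_U\mid U,X]\ge T/2$. Since $c_U\le T$, we then have $c_U\ge T/4$ with conditional probability at least $1/3$. In that case the output equals $U$ with probability $1/(8K)$. \qed

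\subsection{Proof of Theorem~\ref{thm:tasks}}
(1) Let $M$ be the given mechanism, let $n=\lceil8k/\gamma^2\rceil$, and let $q=k/n$. The new mechanism runs $M$ on a uniformly random ordered tuple of $k$ entries with distinct indices. Under an i.i.d.\ prior its output has the same law as that of $M$, so it solves the task.

To analyze it, define $M'$ on partial databases as follows. List the entries that are present, and pad the list to length $k$ with a fixed symbol if it is shorter. Then run $M$ on a uniformly random ordered tuple of $k$ distinct list positions. Consider inserting one entry. If fewer than $k$ entries were present, the new entry replaces a padding symbol. Otherwise, draw the tuple from the longer list, and replace the new entry, if it is drawn, by a uniformly random undrawn one. The result is a uniform tuple from the shorter list. In both cases the two tuples differ in at most one position, so $M'$ is $(1,\delta)$-differentially private.

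The new mechanism is $M'(X_R)$ conditioned on $|R|\ge k$. This event is independent of $(U,X)$. It has probability at least $1/2$, because a binomial distribution with integer mean has that mean as its median \citep{kaas}. Conditioning therefore costs at most $\log2$ nats. By \eqref{eq:tau}, $\tau\le(e-1)q\le\gamma^2/4$. Corollary~\ref{cor:indep}(1) now shows that the remaining entropy is at least $(1-2\sqrt\tau)h-\log16\ge(1-\gamma)h-\log16$.

(2) Let $M$ be the hiding mechanism, and let $m=\lceil e^h\rceil$. Applying the hiding property to a feature of entropy $h$ that is independent of the database shows that $m\ge n^2/\beta^2$. For $x\in\cD^m$, let $F_x$ be the law of $Y=M(x_{I_1},\dots,x_{I_n})$, where $I_1,\dots,I_n$ are independent and uniform on $[m]$. The input of $M$ is i.i.d., and each $I_i$ is a feature of it with entropy $\log m\ge h$. Hence
\[
\sum_y\max_j\PP(I_i=j,\,Y=y)\le\beta^2/n^2\qquad\text{for each }i .
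\]
Let $r_j(y)=\PP(Y=y,\ j\in\{I_1,\dots,I_n\})$. Then $F_x(y)-r_j(y)$ does not depend on $x_j$, and $\sum_jr_j(y)\le nF_x(y)$. Summing over the $y$ with $F_x(y)>0$, we get
\[
\sum_{y,j}\Bigl(\sqrt{F_x(y)}-\sqrt{F_x(y)-r_j(y)}\Bigr)^2\le\sum_{y,j}\frac{r_j(y)^2}{F_x(y)}\le n\sum_y\max_jr_j(y)\le\beta^2 .
\]

The Efron--Stein inequality states that $\Var f\le\sum_j\E(f-f_j)^2$ for a function $f$ of independent variables, whenever $f_j$ does not depend on the $j$-th variable. Let $X,X'$ be independent databases of $m$ i.i.d.\ entries from $P$. Applying the inequality to each $\sqrt{F_X(y)}$ gives $\E\|\sqrt{F_X}-\sqrt{F_{X'}}\|_2^2\le2\beta^2$. Put $\bar F=\E F_X$. Since $\TV(F,F')\le\|\sqrt F-\sqrt{F'}\|_2$, convexity gives $\E\,\TV(F_X,\bar F)\le\sqrt2\,\beta$. The indices $I_i$ are distinct except with probability $n^2/(2m)\le\beta$, so $\bar F(\cY_P)\ge1-2\beta$.

Correlated sampling \citep{holenstein} provides a random seed $\omega$ and a map $\sigma$ with two properties: $\sigma(F,\omega)$ has law $F$, and $\PP(\sigma(F,\omega)\ne\sigma(F',\omega))\le2\,\TV(F,F')$ for all distributions $F,F'$ on $\cY$. The private mechanism splits its input into $T=\lceil8+(8/\epsilon)\log(1/(\beta\delta))\rceil$ batches of $m$ entries. Each batch $x$ votes for $\sigma(F_x,\omega)$, with a common seed. If the largest vote count plus Laplace noise of scale $1/\epsilon$ exceeds $5T/8$, the mechanism outputs the winner. Otherwise it outputs a fixed element of $\cY$.

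Fix the seed. Changing one entry changes at most one vote. If the winner stays the same, the output is a function of a noisy count of sensitivity one. If the winner changes, both largest counts are at most $T/2+1$, and in each case the test passes with probability at most $\delta$. So the mechanism is $(\epsilon,\delta)$-differentially private.

Finally, let $y^*=\sigma(\bar F,\omega)$. It lies outside $\cY_P$ with probability at most $2\beta$. Each vote differs from $y^*$ with probability at most $3\beta$. By Markov's inequality, more than $T/4$ votes differ from $y^*$ with probability at most $12\beta$. Otherwise $y^*$ wins with at least $3T/4$ votes, and the test fails with probability at most $\beta$. The total error is at most $15\beta$. \qed

\end{document}
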